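# The Chow-Liu Algorithm with Infinite Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the best tree approximation of a distribution can be obtained from pairs of random variables when their mutual information may be infinite. Scoring one pair at a time fails: there is a Markov tree on $2m+2$ uniform variables that Kruskal's algorithm, with any score common to all pairs and random tie-breaking, recovers with probability at most $(1+\ln m)/m$ at every sample size. Nevertheless, for any $N$ variables with standard Borel ranges, the pairwise distributions determine a tree of minimum Kullback-Leibler divergence. An $O(N^3)$ procedure finds it from mutual informations in which only one variable is quantized, once the quantization is fine enough for the given distribution. If the distribution is Markov with respect to some forest, a Bayesian version recovers such a forest from i.i.d. data with probability one, without density or entropy conditions. However, no estimator of the best tree is consistent both for all densities with finite pairwise mutual information and for all Markov chains with a density.

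## 1 Introduction

When there are too many attributes to estimate their joint distribution, it is common to approximate it by a distribution expressed by a tree. (Chow and Liu 1968) showed that the Kullback-Leibler (K-L) divergence of the approximation is a constant minus the sum of the mutual informations of the edges, so that Kruskal's algorithm finds the best tree.

(Suzuki 2012) set out to extend the method to arbitrary random variables by means of a Bayesian estimator of mutual information. Its consistency proof uses a density for each pair with respect to a product measure, and finite entropies. These conditions can fail even for uniform variables. If two continuous attributes coincide with positive probability, as do two lifetimes exposed to a common shock, their mutual information is infinite. The divergences of the trees may still be finite and different, but the formula of Chow and Liu then reads $\infty-\infty$.

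The purpose of this paper is to answer the question that this leaves: for truly arbitrary variables, do the pairs still determine the best tree, and can a greedy algorithm find it?

Earlier consistency results exclude this case. (Chow and Wagner 1973) treated finite ranges, and (Liu et al. 2011) treated Hölder densities. (Györfi, Kontorovich and Weiss 2023) identified the best tree for every density whose pairwise mutual informations are finite. (Chatterjee and Vidyasagar 2022) recovered trees by comparing asymmetric dependence coefficients, an idea that we also use. They assume a density with respect to a product measure, and maximal correlation below one on each edge. The conditional dependence coefficient of (Azadkia and Chatterjee 2021) needs no density, but checking a tree with it involves many variables jointly.

We first show that a better estimator of mutual information cannot solve the problem. For one fixed Markov tree with uniform marginals, every score that is computed from the two variables of an edge, by the same rule for all edges, misleads Kruskal's algorithm with high probability (Section 2.2).

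The main result is that the theorem of Chow and Liu survives. For variables with standard Borel ranges, if some tree has finite divergence, then the pairwise distributions determine which trees do, and all differences between their divergences. On these trees the divergence is again a constant minus a sum of finite edge weights. One run of Kruskal's algorithm followed by $N-1$ exchanges finds an optimal tree, provided that the quantization level exceeds a threshold depending on the distribution (Section 3).

From data, we recover a Markov forest whenever one exists (Section 4.2). For the best tree of a distribution that need not be Markov, we show that no estimator can remove the finiteness assumption of (Györfi, Kontorovich and Weiss 2023), even when a density exists (Section 4.3).

## 2 The Chow-Liu Algorithm

### 2.1 The Divergence of a Tree

Let $V=\{1,\dots,N\}$, and let $X^{(1)},\dots,X^{(N)}$ have joint distribution $P$. Each takes values in a standard Borel space, such as a countable set or $\mathbb R^d$. We identify a tree or forest on $V$ with its edge set, and write $i$ for $X^{(i)}$ inside information quantities. The base of $\log$ is two.

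For each variable we fix nested finite partitions $A_0,A_1,\dots$ of its range, with $|A_k|\le 2^k$, that generate the Borel sets. Let $[i]_k$ be the cell of $A_k$ containing $X^{(i)}$.

We use the following facts, valid in $[0,\infty]$ (Wyner 1978; Gray 2011). The quantity $I(A;B|C)$ is symmetric in $A,B$, vanishes exactly under conditional independence, and obeys the chain rule

$$I(A;B,B'|C)=I(A;B|C)+I(A;B'|B,C).$$

Also, $I([i]_k;B|C)$ is at most $k$ and increases to $I(i;B|C)$ as $k\to\infty$.

Given a tree $E$, choose a root and number the vertices so that the parent $p(j)$ of each $j\ge2$ is smaller than $j$. The dendroid distribution $Q_E=P_1\prod_{j\ge2}P_{j|p(j)}$ does not depend on these choices. By the chain rule for K-L divergence,

$$D(E):=D(P\|Q_E)=\sum_{j=2}^N I(j;1,\dots,j-1\,|\,p(j)),\tag{1}$$

and no other choice of conditional distributions along $E$ gives a smaller divergence. We say that $E$ is *optimal* if it minimizes $D$, *admissible* if $D(E)<\infty$, and *Markov* if $D(E)=0$. A forest is Markov if its components are independent and each is a Markov tree. Any tree containing a Markov forest is Markov.

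**Example 1.** Let $\xi$ be uniform on $[0,1)$, and put $X^{(1)}=X^{(2)}=\xi$ and $X^{(3)}=X^{(4)}=2\xi\bmod 1$. All six mutual informations are infinite. The path $3,1,2,4$ has divergence $0$, and the path $1,3,4,2$ has divergence $1$. They differ only in the edges $\{1,2\}$ and $\{3,4\}$, and these two pairs have the same distribution.

Suppose that $i,j\notin K$ and that some $c\in K$ lies on the path from $i$ to $j$. Remove $c$, let $A$ be the component containing $i$, and let $B$ be the remaining vertices. Number $c$ first, then $A$, then $B$. By the chain rule, the term of $b\in B$ in (1) is at least $I(b;A|c,B_{<b})$, where $B_{<b}$ is the part of $B$ preceding $b$. These bounds add up to $I(A;B|c)$, which is at least $I(i;j|K)$, again by the chain rule. Thus, we have

**Lemma 1.** If $i,j\notin K$ and the path from $i$ to $j$ in $E$ meets $K$, then $I(i;j|K)\le D(E)$.

### 2.2 The Chow-Liu Algorithm based on Edge Scores

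Given $n$ i.i.d. examples, an *edge score* is a Borel function of the $n$ observed values of two variables, the same function for all pairs. It may depend on $n$ in any way. Maximum likelihood, MDL, kernel and Bayesian estimators of mutual information all give edge scores. We run Kruskal's algorithm on the scores and break ties at random.

Fix $m\ge2$. Let $(\xi_t,\zeta_t)$, $t\ge1$, be independent pairs of fair bits that differ with probability $1/4$. For $j=1,\dots,m$, define by binary expansions

$$X^{(u)}=0.\xi_1\xi_2\xi_3\cdots,\qquad X^{(a_j)}=0.\xi_j\xi_{j+m}\xi_{j+2m}\cdots,$$

$$X^{(v)}=0.\zeta_1\zeta_2\zeta_3\cdots,\qquad X^{(b_j)}=0.\zeta_j\zeta_{j+m}\zeta_{j+2m}\cdots.$$

Let $E^*$ consist of $\{u,v\}$ and all $\{u,a_j\}$ and $\{v,b_j\}$. Each leaf is a function of its neighbor, so $E^*$ is Markov.

Moreover, $I(i;i'|c)=\infty$ for every $\{i,i'\}\in E^*$ and every third vertex $c$. For the edge at a leaf, the digits of the leaf have positive entropy rate given $c$. For $\{u,v\}$, some pair $(a_l,b_l)$ is independent of $c$, so $I(u;v|c)\ge I(a_l;b_l)=\infty$. By Lemma 1, $E^*$ is the only admissible tree.

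The $m$ pairs $(X^{(a_j)},X^{(b_j)})$ are independent, and each has the same symmetric distribution as $(X^{(u)},X^{(v)})$. Hence the scores $W_0$ of $\{u,v\}$ and $W_j$ of $\{a_j,b_j\}$ have a common distribution function $F$, and $W_1,\dots,W_m$ are independent. Realize the tie-breaking by independent uniform labels $\tau_j$, and put

$$Z_j:=F(W_j-)+\tau_j\{F(W_j)-F(W_j-)\}.$$

Each $Z_j$ is uniform on $[0,1]$, and $Z_1,\dots,Z_m$ are independent.

If the output is $E^*$, then each $\{a_j,b_j\}$ was rejected because the path $a_j,u,v,b_j$ was already present. So $Z_0\ge\max_{j\ge1}Z_j$. For any $z\in[0,1]$, this event has probability at most

$$\Pr(Z_0>z)+\Pr\Big(\max_{j\ge1}Z_j\le z\Big)=1-z+z^m.$$

Taking $z=1-(\ln m)/m$, we obtain

**Theorem 1.** For each $m\ge2$, there is a distribution of $2m+2$ variables, each uniform on $[0,1)$, for which one tree is Markov and all other trees have infinite divergence, with the following property. For every $n$ and every edge score, Kruskal's algorithm with random tie-breaking returns the Markov tree with probability at most $(1+\ln m)/m$.

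The bound also covers the forest version that discards nonpositive scores, because the two versions agree whenever the forest version returns a tree.

## 3 Comparison of Trees via Pairwise Distributions

One might hope simply to cancel the infinite terms in the classical formula. Such cancellation can give false identities, even among finite quantities.

**Example 2.** For variables with finite ranges,

$$H(X|Y,Z)-H(Y|X,Z)+I(X;Z)-I(Y;Z)$$

equals $H(X)-H(Y)$, and so does not depend on $Z$. Now let $X,Y$ be independent infinite sequences of fair bits. The expression is $0$ for $Z=Y\oplus X$, but $-1$ for $Z=Y\oplus(0,X_1,X_2,\dots)$. All four terms are finite in both cases.

We therefore subtract only finite quantities. For $v,i\in V$, including $i=v$, define

$$s_k(v|i):=I([v]_k;i).$$

Only $v$ is quantized. These numbers depend only on the pairwise distributions, and $0\le s_k(v|i)\le s_k(v|v)\le k$. Expanding $I([v]_k;u,x)$ in two ways gives

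$$s_k(v|x)-s_k(v|u)=I([v]_k;x|u)-I([v]_k;u|x).\tag{2}$$

### 3.1 Exchange of an Edge

Remove an edge $\{u,v\}$ from a tree $E$, leaving components $U\ni u$ and $W\ni v$. Reconnect them by $\{x,y\}$, where $x\in U$ and $y\in W$, and call the result $E'$. Define

$$G_k:=\{s_k(v|x)-s_k(v|u)\}+\{s_k(x|y)-s_k(x|v)\}.\tag{3}$$

Suppose that $E$ is admissible, and let $E''$ be the intermediate tree that joins $U$ and $W$ by $\{x,v\}$. Number $U$ first, then $v$, then the rest of $W$. The sums (1) for $E$ and $E''$ differ only in the term of $v$, which is respectively

$$I(v;x|u)+I(v;U|u,x)\quad\text{and}\quad I(v;u|x)+I(v;U|u,x).$$

So $D(E)=c+I(v;x|u)$ and $D(E'')=c+I(v;u|x)$ with the same finite $c$. By (2), the first bracket of (3) tends to $D(E)-D(E'')$.

If $E''$ is admissible, the same argument with $U$ and $W$ interchanged shows that the second bracket tends to $D(E'')-D(E')$.

Otherwise $I(v;u|x)=\infty$, and in particular $x\ne u$. Since $x$ lies on the path from $u$ to $v$ in $E'$, Lemma 1 gives $D(E')=\infty$. The first bracket tends to $-\infty$, and the second is at most $I(x;y|v)\le D(E)$. Thus, in both cases,

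**Lemma 2.** If $E$ is admissible, then $G_k\to D(E)-D(E')\in[-\infty,\infty)$ as $k\to\infty$.

In Example 1, with dyadic partitions and $(u,v,x,y)=(1,2,3,4)$, we find $G_k=\{(k-1)-k\}+\{k-k\}=-1$. The lost bit is detected through the pair $\{2,3\}$, which is an edge of neither tree.

### 3.2 Trees with Finite Divergence

To use Lemma 2, we need an admissible tree to start from. We give each edge a weight to which every vertex contributes:

$$w_k(i,j):=\sum_{v\in V}\min\{s_k(v|i),\,s_k(v|j)\}.\tag{4}$$

Given a tree $E$ and $j\ne v$, let $p_v(j)$ be the neighbor of $j$ in the direction of $v$. For each $v$, the pairs $\{j,p_v(j)\}$ run through $E$ exactly once. Since $\min\{a,b\}=a-(a-b)^+$,

$$\sum_{\{i,j\}\in E}w_k(i,j)=\sum_v\sum_{j\ne v}s_k(v|j)-\Delta_k(E),\tag{5}$$

where

$$\Delta_k(E):=\sum_v\sum_{j\ne v}\{s_k(v|j)-s_k(v|p_v(j))\}^+.$$

So Kruskal's algorithm with the weights (4) minimizes $\Delta_k$. This quantity measures how far the preferences $s_k(v|\cdot)$ are from being single-peaked on $E$, in the sense of (Demange 1982).

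A term of $\Delta_k(E)$ vanishes if $p_v(j)=v$. Otherwise it is at most $D(E)$, by (2) and Lemma 1. Hence

$$\Delta_k(E)\le N^2D(E).\tag{6}$$

By telescoping, if $a$ lies on the path from $v$ to $b$, then

$$s_k(v|b)-s_k(v|a)\le\Delta_k(E).\tag{7}$$

Let $E\ne F$ be trees. Choose $\{u,v\}\in E\setminus F$, with $U,W$ as before. The path from $u$ to $v$ in $F$ contains an edge $\{x,y\}$ with $x\in U$ and $y\in W$, and this edge is not in $E$. Exchanging the two edges between $E$ and $F$ gives trees $E'$ and $F'$, and $E'$ shares one more edge with $F$ than $E$ does. By (5),

$$\Delta_k(E')+\Delta_k(F')=\Delta_k(E)+\Delta_k(F).$$

In $E'$, the vertex $x$ lies on the path from $v$ to $u$, and $y$ lies on the path from $x$ to $v$. Applying (7) to each bracket of (3), we obtain

$$G_k\ge-2\Delta_k(E')\ge-2\{\Delta_k(E)+\Delta_k(F)\}.\tag{8}$$

Suppose that $E$ is admissible and $\liminf_k\Delta_k(F)<\infty$. By (6) and (8), $G_k$ does not tend to $-\infty$, so $E'$ is admissible by Lemma 2. Repeating the step, we reach $F$ through admissible trees. Together with (6), this gives

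**Lemma 3.** Suppose that an admissible tree exists. Then $\Delta_k(F)$ is bounded if $F$ is admissible, and tends to infinity otherwise. Any two admissible trees are connected by exchanges through admissible trees.

Admissibility can now be expressed by integer weights. Define

$$S(v,a):=\Big\{b:\ \sup_k\,\{s_k(v|a)-s_k(v|b)\}<\infty\Big\},$$

a set containing $v$ and $a$. If $\Delta_k(E)$ is bounded, then by (7) the path from $v$ to any $b\in S(v,a)$ stays in $S(v,a)$. Conversely, if all these sets are connected in $E$, then $p_v(j)\in S(v,j)$ for all $j\ne v$, so $\Delta_k(E)$ is bounded.

Let $h(i,j)$ count the pairs $(v,a)$ with $i,j\in S(v,a)$. A tree has at most $|S|-1$ edges inside a set $S$, with equality exactly when $S$ is connected. This counting argument is familiar from junction trees (Jensen and Jensen 1994), and it gives

**Proposition 1.** If an admissible tree exists, the admissible trees are exactly those that maximize $\sum_{\{i,j\}\in E}h(i,j)$.

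### 3.3 Renormalized Mutual Information

Next we show that $D$ is additive over edges on the admissible trees. We use the atoms of the I-measure, which describe Markov random fields when entropies are finite (Yeung, Lee and Ye 2002). Here only some atoms exist, and we must check that they are well defined.

Let $\mathcal S$ be the family of sets that are disconnected in at least one admissible tree. A pair $\{i,j\}\subseteq S$ is *split in* $S$ if, in some admissible tree, the path from $i$ to $j$ leaves $S$. For such a pair, put

$$\mu_{ij}(S):=\sum_{L\subseteq S\setminus\{i,j\}}(-1)^{|L|}\,I(i;j\,|\,(V\setminus S)\cup L).$$

All terms are finite by Lemma 1.

Suppose that $\{i,j\}$ and $\{i,j'\}$ are both split in $S$, and that $K\supseteq V\setminus S$ avoids $i,j,j'$. Expanding $I(i;j,j'|K)$ in two ways gives

$$I(i;j|K)-I(i;j|K,j')=I(i;j'|K)-I(i;j'|K,j),$$

with four finite terms. Summing with signs, we find $\mu_{ij}(S)=\mu_{ij'}(S)$. For $S\in\mathcal S$, the split pairs form a connected graph on $S$, since they include all pairs from different components of one induced forest. So the $\mu_{ij}(S)$ have a common value $\mu(S)$.

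If $i,j\notin K$ and the path from $i$ to $j$ in an admissible tree meets $K$, then $\{i,j\}$ is split in every $S$ with $\{i,j\}\subseteq S\subseteq V\setminus K$. By Möbius inversion,

$$I(i;j|K)=\sum_{\{i,j\}\subseteq S\subseteq V\setminus K}\mu(S).\tag{9}$$

Let $E$ be admissible. By (1) and the chain rule,

$$D(E)=\sum_{j=2}^N\ \sum_{i<j,\ i\ne p(j)}I(i;j\,|\,p(j),1,\dots,i-1).$$

Formula (9) applies to each term, because $p(j)$ lies on the path from $j$ to $i$. The atom $\mu(S)$ occurs in the term $(i,j)$ exactly when $i=\min S$, $j\in S\setminus\{i\}$ and $p(j)\notin S$. The number of such $j$ is $|S|-1$ minus the number of edges of $E$ inside $S$. Define

$$\tilde I(i,j):=\sum_{S\in\mathcal S,\ S\supseteq\{i,j\}}\mu(S),\qquad C:=\sum_{S\in\mathcal S}(|S|-1)\mu(S).$$

Then we have

**Proposition 2.** The numbers $C$ and $\tilde I(i,j)$ are finite, and every admissible tree satisfies

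$$D(E)=C-\sum_{\{i,j\}\in E}\tilde I(i,j).\tag{10}$$

### 3.4 A Generalized Version of the Chow-Liu Algorithm

The definition of $\tilde I$ involves the whole of $P$. We use it only in the analysis of the following algorithm, whose input is the table $\{s_k(v|i)\}$ for a single $k$. The second step is the greedy exchange method of (Dress and Wenzel 1990).

1. Obtain $E_0$ by Kruskal's algorithm with the weights (4), and set $E\leftarrow E_0$.
2. For each $\{u,v\}\in E_0$:
   - (a) let $U\ni u$ and $W\ni v$ be the components of $E\setminus\{\{u,v\}\}$;
   - (b) choose $x\in U$ and $y\in W$ maximizing $G_k$ in (3);
   - (c) replace $\{u,v\}$ by $\{x,y\}$ in $E$.

Both steps take $O(N^3)$ operations.

If no tree is admissible, every tree is optimal. So suppose that one is. By Lemma 3, $E_0$ is admissible for all large $k$. There are finitely many possible exchanges, and leaving the edge in place is one of the choices. Hence, by Lemma 2, for all large $k$ and every admissible $E$, each maximizer in (b) minimizes $D(E')$. In particular, $E$ stays admissible.

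Give the edge $\{i,j\}$ the weight $Mh(i,j)+\tilde I(i,j)$, with $M$ a large constant. By Propositions 1 and 2, the heaviest trees are exactly the optimal ones, and (b) selects a heaviest edge between $U$ and $W$.

We claim that the edges inserted so far always lie in some optimal tree $E^*$. An inserted edge is never an unprocessed edge of $E_0$. So the earlier insertions remain in $E\setminus\{\{u,v\}\}$, and none of them joins $U$ to $W$. If the new edge $\{x,y\}$ is not in $E^*$, adding it closes a loop containing another edge between $U$ and $W$. That edge is not heavier and is not an earlier insertion, so it may be dropped. This proves the claim, and after $N-1$ insertions $E$ is optimal.

Finally, Lemmas 2 and 3 express admissibility, and the differences of $D$, through the $s_k$ alone. Thus,

**Theorem 2.** Let $P$ be any distribution on a product of $N$ standard Borel spaces.

1. There is $k_0$, depending on $P$ and the partitions, such that for all $k\ge k_0$ the algorithm returns an optimal tree, however ties are broken.
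2. If $P$ has an admissible tree, then the admissible trees are the maximum weight trees for $h$, and their divergences are given by (10).
3. If $P$ and $P'$ have the same pairwise distributions and each has an admissible tree, then they have the same admissible trees, and their divergences on these trees differ by a constant.

## 4 Estimation of the Forest

### 4.1 A Bayesian Estimator with One Variable Quantized

For a sequence of length $t$ over $\alpha$ symbols with counts $c[a]$, the measure of (Krichevsky and Trofimov 1981) is

$$R=\frac{\Gamma(\alpha/2)\prod_a\Gamma(c[a]+1/2)}{\Gamma(t+\alpha/2)\,\Gamma(1/2)^\alpha}.$$

It is a product of sequential probabilities. With $\hat P$ the maximum likelihood of the sequence, it satisfies (Csiszár and Shields 2004)

$$(t+1)^{-\alpha}\hat P\le R\le\hat P.\tag{11}$$

Given $n$ i.i.d. examples, group them by the value of $[i]_l$. Let $R^n_{k,l}(v|i)$ be the product, over the groups, of the measures $R$ of the observed values of $[v]_k$. For $l=0$ there is a single group, and we write $R^n_k(v)$. We mix over the histograms of $i$, as in (Ryabko 2009) and (Suzuki 2012), but no supporting measure is needed. With $\omega_k=3\cdot4^{-k-1}$ and $L=\lceil\log n\rceil$, define

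$$J_k(v|i):=\frac1n\log\frac{\sum_{l=0}^L\omega_lR^n_{k,l}(v|i)}{R^n_k(v)},\qquad J(v|i):=\sum_{k=0}^L\omega_kJ_k(v|i).$$

Keeping one term of the numerator and using (11), we obtain for each fixed $l\le L$

$$J_k(v|i)\ge\hat I([v]_k;[i]_l)+\frac{\log\omega_l-2^{k+l}\log(n+1)}{n},$$

where $\hat I$ is the empirical mutual information. Letting $n\to\infty$ and then $l\to\infty$ gives $\liminf_nJ_k(v|i)\ge s_k(v|i)$ with probability one.

For the upper bound, let $a_{k,t}$ be the value of $[v]_k$ in the $t$-th example. The process

$$\sum_{k,l\ge0}\omega_k\omega_l\,\frac{R^n_{k,l}(v|i)}{\prod_{t=1}^nP(a_{k,t}\,|\,x_t^{(i)})}$$

is a nonnegative supermartingale starting at one. So its supremum $B\ge1$ is finite with probability one. By (11), for all $k$ and $n$,

$$nJ_k(v|i)\le\log\frac{B}{\omega_k}+2^k\log(n+1)+\sum_{t=1}^n\log\frac{P(a_{k,t}\,|\,x_t^{(i)})}{P(a_{k,t})}.\tag{12}$$

The strong law of large numbers gives $\limsup_nJ_k(v|i)\le s_k(v|i)$.

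The term $l=0$ and (11) also give $-1\le J_k(v|i)\le k+2^k$, so dominated convergence applies to $J$. If the two variables are independent, the last sum in (12) vanishes. Thus, writing $s(v|i):=\sum_{k\ge0}\omega_ks_k(v|i)$, we have

**Proposition 3.** For every $P$, with probability one, $J_k(v|i)\to s_k(v|i)$ for each $k$, and $J(v|i)\to s(v|i)$. If $X^{(v)}$ and $X^{(i)}$ are independent, then $J(v|i)\le O(n^{-1}\log n)$. Otherwise $s(v|i)>0$.

In Section 3.4, for $k\ge k_0$, every wrong choice loses by a positive margin. So for any fixed $k\ge k_0$, that algorithm with $J_k$ in place of $s_k$ returns an optimal tree for all large $n$, with probability one.

### 4.2 Markov Forests

If a Markov forest exists, neither $k_0$ nor the exchange step is needed. Consider the following algorithm.

1. Run Kruskal's algorithm with the weights $\sum_{v\in V}\min\{J(v|i),J(v|j)\}$.
2. Delete each edge $\{i,j\}$, $i<j$, with $J(i|j)\le n^{-1/2}$.

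Define $w$, $\Delta$ and $G$ as in Section 3, with $s$ in place of $s_k$. The purely algebraic relations (5), (7) and (8) remain valid, and $G=\sum_k\omega_kG_k$.

Let $E$ be a Markov tree. By (2) and Lemma 1, each $s_k(v|\cdot)$ is nonincreasing along paths of $E$ leading away from $v$. Hence $\Delta(E)=0$, and $G_k\le0$ for every exchange from $E$.

Conversely, let $F\ne E$ satisfy $\Delta(F)=0$, and take the exchange used in (8). Then $G\ge0$, which forces $G_k=0$ for all $k$. By Lemma 2, $E'$ is Markov. Repeating the step shows that $F$ is Markov.

Therefore the heaviest trees for $w$ are exactly the Markov trees. By Proposition 3, with probability one and for all large $n$, step 1 returns one of them, and step 2 deletes exactly the edges with independent endpoints.

Deleting these edges does not change the dendroid distribution, so the remaining forest is Markov. Each of its edges joins two dependent variables, which lie in the same component of every Markov forest. So no Markov forest has fewer edges. Thus,

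**Theorem 3.** Let $P$ be a distribution on a product of standard Borel spaces that has a Markov forest. With probability one, for all large $n$, the algorithm returns a Markov forest with the minimum number of edges.

In particular, it recovers the tree of Theorem 1. Once the cells of the examples are known, it takes $O(N^2n\log^2n+N^3)$ arithmetic and table operations.

### 4.3 Optimal Trees

We now show that the guarantee of Theorem 3 cannot be combined with that of (Györfi, Kontorovich and Weiss 2023). The proof is a diagonal construction of the kind used for slow rates of convergence (Devroye 1982).

Let $N=3$, and let $E_c$ be the tree with center $c$. With probability $2^{-t}$, $t\ge1$, we place all three variables in *block* $t$, the interval $[2^{-t},2^{-t+1})$. The *digits* of a variable $X$ in this block are the binary digits of $2^tX-1$. They are independent fair bits, except for the following identifications.

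In block 1, the first digits of $X^{(1)}$ and $X^{(2)}$ agree, and the second digits of $X^{(2)}$ and $X^{(3)}$ agree. Each block $t\ge2$ is in one of three states:

- *empty*: there is no identification;
- *open*: the first $2^t$ digits of $X^{(1)}$ and $X^{(3)}$ agree;
- *closed at depth $d$*: in addition, digits $d+1,\dots,d+2^t$ of $X^{(2)}$ repeat those digits.

Every such distribution has a density and uniform marginals. Its pairwise mutual informations are finite if only finitely many blocks are nonempty. Each variable reveals the block, so conditional mutual informations are averages over blocks. Hence

$$D(E_1)=D(E_3)=\tfrac12,\qquad D(E_2)=\text{the number of open blocks}.$$

Suppose that block $t$ is open under $P'$, and that $P'_d$ is obtained by closing it at depth $d$. For fixed $n$, the two distributions of $n$ examples agree on events determined by the blocks and the first $d$ digits. Also, $dP'_d/dP'\le2^{2^t}$ for all $d$. Every Borel set is approximated in measure by such events, so

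$$(P'_d)^n(A)\to(P')^n(A)\quad(d\to\infty)\tag{13}$$

for every Borel set $A$.

Consider an estimator, that is, a sequence of Borel maps from samples to trees. Assume that it returns an optimal tree with probability tending to one for each of the above distributions with finitely many nonempty blocks. Start with all blocks $t\ge2$ empty, and put $t_0=n_0=1$. At stage $j=1,2,\dots$, proceed as follows.

1. Choose $t_j>t_{j-1}$ with $n_{j-1}2^{-t_j}\le2^{-j}$, and open block $t_j$. Now $E_2$ is not optimal.
2. Choose $n_j>n_{j-1}$ such that the estimator returns $E_2$ from $n_j$ examples with probability less than $1/j$.
3. Close block $t_j$ so deep that, by (13), this probability is still less than $1/j$.

Let $P$ be the distribution in which all the blocks $t_j$ are closed at the chosen depths and the other blocks $t\ge2$ are empty. Then $E_2$ is its only Markov tree. It differs from the distribution at the end of stage $j$ only inside the blocks $t_l$ with $l>j$. So under $P$, the estimator returns $E_2$ from $n_j$ examples with probability at most

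$$\frac1j+n_j\sum_{l>j}2^{-t_l}\le\frac1j+2^{-j}.$$

Thus, we have

**Theorem 4.** Suppose that an estimator returns an optimal tree with probability tending to one for every density on $[0,1)^3$ with uniform marginals and finite pairwise mutual informations. Then there is a density on $[0,1)^3$ with uniform marginals and a unique Markov tree, such that the probability of returning that tree has lower limit zero as $n\to\infty$.

In particular, no rule for choosing $k$ from the data makes the algorithm of Section 3.4 consistent for every distribution.

## 5 Concluding Remarks

For random variables with arbitrary standard Borel ranges, the Chow-Liu method divides into parts with different fates:

1. scoring each pair separately, by a common rule, can fail even for a Markov tree;
2. the pairwise distributions still determine an optimal tree, and a greedy algorithm finds it at all sufficiently fine quantizations;
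3. a Markov forest, when it exists, can always be learned from pairs; and
4. an optimal tree cannot always be learned, even from densities.

The consistency results are asymptotic, and we have given no rates. Two problems remain for future work. One is whether Theorem 2 extends to junction trees of bounded width, with pairs replaced by subsets of clique size. The other is whether the limits of (3) give a consistent ranking of trees when every tree has infinite divergence.
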